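# A Short Proof of the Closed-loop Representation of Linear Systems from Data and Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives a short proof of the closed-loop representation theorem of Modares, Kiumarsi, and Modares for discrete-time linear systems. The model is known to lie in a constrained matrix zonotope, the disturbance lies in a constrained zonotope, and the feedback gain is parametrized by the data. The theorem identifies the closed-loop matrices that agree with both the data and this prior knowledge with an explicit constrained matrix zonotope. We observe that the coefficients of this zonotope encode a model and a disturbance sequence that together reproduce the data. One substitution then proves both inclusions, without auxiliary sets or lemmas. The original formula has two sign errors, which a later paper of its authors corrects. We prove the corrected formula in the full generality of the original, and we show by a scalar example that both corrections are necessary.

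## I. Introduction

A controller can be learned from data indirectly, by first describing the models that fit the measurements, or directly, by writing the closed loop in terms of the measurements [1], [2]. When disturbances corrupt the data, either route produces a set of systems, and a safety guarantee must cover the whole set.

Prior knowledge makes this set smaller. It is combined with data through linear matrix inequalities in [3]. Constrained zonotopes [4] offer a polyhedral alternative. They are extended to matrices in [5], where they describe the open-loop models that fit noisy data and side information.

The corresponding closed-loop description is the main result of Modares, Kiumarsi, and Modares [6, Theorem 1]. Their proof computes the disturbances allowed by the prior, using a lemma on linear images. It refines the given disturbance set as in [5], intersects the two sets by a second lemma, and applies the first lemma again. The later paper [7, Theorem 1] treats unconstrained zonotopic disturbances and corrects two signs. It follows the same route, proves the intersection lemma in full, and obtains the refinement from the Fredholm alternative. Both proofs make only one inclusion explicit. The construction reappears in [8, Section 2.1], where it is stated as a containment. These are the derivations known to us.

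This paper proves the theorem by keeping the model and the disturbance together as a pair. The equality constraints then say that this pair satisfies the data equation, and multiplying that equation by one matrix completes the proof. The image lemma, the intersection lemma, the Fredholm alternative, and the intermediate disturbance sets are all avoided. The representation is due to [6], with the signs of [7]. The device of joining two coefficient vectors by a linear equality goes back to the generalized intersection in [4], although no result of [4] is invoked. Our contribution is the shorter proof, together with a counterexample to the formula as printed in [6]. We also record a standard consequence for safe control. The design results [6, Theorems 2 and 3] are neither used nor reproved.

**Notations and Definitions.** We write $I$ for an identity matrix, $e_i$ for a standard basis vector, and $\mathbf 1$ for a vector of ones. For a row of equally sized blocks $G=[G_1,\dots,G_s]$, a vector $\zeta\in\mathbb R^s$, and a matrix $N$, set

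$$
G[\zeta]=\sum_{i=1}^s\zeta_iG_i,\qquad G\circ N=[G_1N,\dots,G_sN].
$$

Thus $(G\circ N)[\zeta]=G[\zeta]N$. The operator $\operatorname{vec}$ stacks the columns of a matrix, and $\operatorname{Vec}(G)=[\operatorname{vec}G_1,\dots,\operatorname{vec}G_s]$. When matrix equations of different widths are stacked, the narrower ones are padded with zero columns. This does not change their solutions.

**Definition 1 (Constrained matrix zonotope)** [5]. Let $G$ and $E$ be rows of $s$ blocks, of the same sizes as $C$ and $F$, respectively. A vector $\zeta\in\mathbb R^s$ is *admissible* if $\|\zeta\|_\infty\le1$ and $E[\zeta]=F$. The constrained matrix zonotope with these data is

$$
\langle G,C,E,F\rangle=\{C+G[\zeta]:\ \zeta\text{ admissible}\}.
$$

The blocks of $G$ are its *generators*. When all blocks are columns, the set is a *constrained zonotope* [4].

## II. Problem Formulation

We study the system

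$$
x(t+1)=A^*x(t)+B^*u(t)+w(t),\tag{1}
$$

with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$, and unmeasured disturbance $w(t)\in\mathbb R^n$. The prior knowledge has two parts.

**Assumption 1.** The unknown matrix $[A^*\ \ B^*]$ lies in a given set $\mathcal M_{prior}=\langle G_\theta,C_\theta,A_\theta,B_\theta\rangle\subset\mathbb R^{n\times(n+m)}$ with $s_\theta$ generators.

**Assumption 2.** Every $w(t)$ lies in a given constrained zonotope $\mathcal Z_w=\langle G_h,c_h,A_h,b_h\rangle$ with $s_w$ generators.

An experiment of length $T$ provides

$$
\begin{aligned}
X_0&=[x(0)\ \cdots\ x(T-1)], & X_1&=[x(1)\ \cdots\ x(T)],\\
U_0&=[u(0)\ \cdots\ u(T-1)], & D_0&=\begin{bmatrix}X_0\\U_0\end{bmatrix}.
\end{aligned}
$$

The $n\times T$ matrices whose columns all lie in $\mathcal Z_w$ form a constrained matrix zonotope

$$
\mathcal M_w=\langle G_w,C_w,A_w,B_w\rangle.\tag{2}
$$

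For instance, take $C_w=c_h\mathbf 1^\top$ and $B_w=b_h\mathbf 1^\top$, and let $G_w$ and $A_w$ have the blocks $G_he_ie_t^\top$ and $A_he_ie_t^\top$ for $1\le i\le s_w$ and $1\le t\le T$. Any other representation (2) may be used, and $s$ denotes its number of generators.

The models that agree with the data and the prior knowledge are

$$
\Sigma=\{\theta\in\mathcal M_{prior}:\ \theta D_0+W=X_1\text{ for some }W\in\mathcal M_w\}.\tag{3}
$$

Under the feedback $u=Kx$, they give the closed-loop matrices

$$
\Sigma^K=\{A+BK:\ [A\ \ B]\in\Sigma\}.\tag{4}
$$

As in [1], [6], the gain is parametrized by a matrix $G_K\in\mathbb R^{T\times n}$ with

$$
D_0G_K=\begin{bmatrix}I\\K\end{bmatrix}.\tag{5}
$$

A pair $(G_K,K)$ satisfying (5) exists exactly when $X_0$ has full row rank. No rank condition is placed on $D_0$.

**Problem 1.** Given $G_K$ satisfying (5), express $\Sigma^K$ exactly as a constrained matrix zonotope.

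## III. Closed-loop Representation from Data and Prior Knowledge

This section solves Problem 1 and then relates the result to the statements in [6] and [7].

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $G_K$ satisfy (5). Then $\Sigma^K$ equals*

$$
\mathcal M_{cl}=\Big\langle[-G_w\circ G_K\ \ \ 0],\ (X_1-C_w)G_K,\ A_C,\ B_C\Big\rangle,\tag{6}
$$

*which has $s+s_\theta$ generators, where*

$$
A_C=\begin{bmatrix}A_w&0\\0&A_\theta\\G_w&G_\theta\circ D_0\end{bmatrix},\qquad
B_C=\begin{bmatrix}B_w\\B_\theta\\X_1-C_\theta D_0-C_w\end{bmatrix}.\tag{7}
$$

*Proof:* Write a coefficient vector of (6) as $(\alpha,\beta)\in\mathbb R^s\times\mathbb R^{s_\theta}$, and put

$$
W=C_w+G_w[\alpha],\qquad \theta=[A\ \ B]=C_\theta+G_\theta[\beta].
$$

The norm bound and the first two rows of (7) say that $\alpha$ is admissible for $\mathcal M_w$ and $\beta$ is admissible for $\mathcal M_{prior}$. The third row says that

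$$
\theta D_0+W=X_1.\tag{8}
$$

Hence, by (3), $\theta$ runs through exactly $\Sigma$ as $(\alpha,\beta)$ runs through the admissible vectors of (6). The element of $\mathcal M_{cl}$ given by such a vector is

$$
(X_1-W)G_K\overset{(8)}{=}\theta D_0G_K\overset{(5)}{=}A+BK.
$$

Therefore $\mathcal M_{cl}=\Sigma^K$. ∎

**Remark 1.** The formula printed in [6] has $+G_w\circ G_K$ in (6) and $-G_\theta\circ D_0$ in (7). With those signs the statement is false, as Section V shows. The signs above agree with [7]. The generator count $s_w+s_\theta$ in [6] is correct when $s_w$ is read as the number $s$ of generators of $\mathcal M_w$. The explicit choice after (2) gives $Ts_w+s_\theta$, as in [7]. The condition $T\ge n+1$ of [6] is not needed.

The version in [7] carries an additional kernel constraint and makes three further assertions. All of these follow from Theorem 1 and its proof.

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold.*

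1. *If $D_0N=0$, adding the constraint $G_w[\alpha]N=(X_1-C_w)N$ does not change $\mathcal M_{cl}$.*
2. *The set $\mathcal M_{cl}$ is nonempty and compact.*
3. *If $D_0$ has full row rank, every gain $K$ has a parametrization (5).*

*Proof:* Multiplying (8) on the right by $N$ gives the constraint in 1), so that constraint already holds. For 2), the set contains $A^*+B^*K$ and is an affine image of a closed subset of a cube. For 3), multiply the right side of (5) on the left by a right inverse of $D_0$ to obtain $G_K$. ∎

**Remark 2.** To recover [7, Theorem 1], take $\mathcal Z_w$ without equality constraints and let the columns of $N$ be a basis of $\ker D_0$. Part 1) shows that the kernel refinement of [5] is redundant once the prior is imposed. Theorem 1 also shows that the set $\mathcal M_{cl}$ depends on $G_K$ only through $K$.

## IV. Robust Safe Control Design

Because Theorem 1 is an equality, it yields a safety test that is both necessary and sufficient. The test uses the standard vertex argument [9] and linear programming duality. Necessary and sufficient linear programs for invariance from noisy data were given earlier in [10].

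Let the safe set $\mathcal S=\{x:Hx\le h\}$ be bounded and contain the origin. Denote its vertices by $v_k$ and the rows of $H$ by $H_j$. For $\lambda\in(0,1)$, call $\mathcal S$ *$\lambda$-contractive for $\Sigma^K$* if $A_Kx+w\in\lambda\mathcal S$ for all $A_K\in\Sigma^K$, $x\in\mathcal S$, and $w\in\mathcal Z_w$. Since $\lambda\mathcal S\subseteq\mathcal S$, this property keeps every closed-loop trajectory of (1) that starts in $\mathcal S$ inside $\mathcal S$. Define

$$
d_j=\max_{w\in\mathcal Z_w}H_jw,\qquad E=\operatorname{Vec}(A_C),\qquad f=\operatorname{vec}(B_C),\qquad F_k=[-G_w\circ(G_Kv_k)\ \ \ 0].
$$

**Corollary 2.** *Under the hypotheses of Theorem 1, such a set $\mathcal S$ is $\lambda$-contractive for $\Sigma^K$ if and only if there are row vectors $\mu_{jk}$ such that, for all $j$ and $k$,*

$$
H_j(X_1-C_w)G_Kv_k+\mu_{jk}f+\|H_jF_k-\mu_{jk}E\|_1+d_j\le\lambda h_j.\tag{9}
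$$

*Proof:* By convexity, contractivity holds if and only if $H_jA_Kv_k+d_j\le\lambda h_j$ for all $j$, $k$, and $A_K\in\Sigma^K$. By Theorem 1, the vectors $A_Kv_k$ are exactly the vectors $(X_1-C_w)G_Kv_k+F_k\zeta$ with $E\zeta=f$ and $\|\zeta\|_\infty\le1$. These constraints are feasible by Corollary 1. For any row vector $c$, linear programming duality therefore gives

$$
\max\{c\zeta:\ E\zeta=f,\ \|\zeta\|_\infty\le1\}=\min_\mu\big(\mu f+\|c-\mu E\|_1\big),
$$

and the minimum is attained. Taking $c=H_jF_k$ gives (9). ∎

Together with $X_0G_K=I$, condition (9) can be written as a linear program in $G_K$ and the $\mu_{jk}$. It searches over the gains $K=U_0G_K$, and its size grows with the number of vertices of $\mathcal S$.

## V. Numerical Example

The following example shows that both sign corrections in Remark 1 are necessary. Let $n=m=1$, $A^*=3/4$, $B^*=1$, $\mathcal Z_w=[-1,1]$, and $T=2$. Start from $x(0)=1$, and apply the inputs $0,1$ with the disturbances $-3/4,0$. Then

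$$
X_0=[1\ \ 0],\qquad U_0=X_1=[0\ \ 1],\qquad D_0=I,\qquad G_K=\begin{bmatrix}1\\K\end{bmatrix}.
$$

The set $\mathcal M_w$ has center $0$, generators $[1\ \ 0]$ and $[0\ \ 1]$, and no equality constraints. Let the prior have center $[1/2\ \ 1]$, two generators equal to $[1/4\ \ 0]$, and the constraint $\beta_2=1$. Its elements are $[1/2+\delta\ \ \ 1]$, where $\delta=(\beta_1+1)/4\in[0,1/2]$.

Every one of these models is controllable and fits the data, and the rank and sample-size conditions of [6] hold. Directly from (4),

$$
\Sigma^K=K+[1/2,\,1].
$$

Now write $\sigma\,G_w\circ G_K$ in (6) and $\tau\,G_\theta\circ D_0$ in (7), with $\sigma,\tau\in\{-1,+1\}$. The third row of (7) becomes $\alpha_1=-1/2-\tau\delta$ and $\alpha_2=0$, and these values respect the norm bound. The represented closed-loop value is therefore $K-\sigma(1/2+\tau\delta)$.

| $(\sigma,\tau)$ | Formula | Represented set |
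|---|---|---|
| $(-1,+1)$ | Theorem 1 and [7] | $K+[1/2,\,1]$ |
| $(+1,-1)$ | As printed in [6] | $K+[-1/2,\,0]$ |
| $(-1,-1)$ | Only $\sigma$ corrected | $K+[0,\,1/2]$ |
| $(+1,+1)$ | Only $\tau$ corrected | $K+[-1,\,-1/2]$ |

Only the first set contains the true closed-loop value $K+3/4$.

The difference affects safety. Take $\mathcal S=[-4,4]$ and $\lambda=3/4$. For $K=1/2$, the printed formula gives $[0,1/2]$, and $\mathcal S$ is $\lambda$-contractive for every value in that interval. The true closed-loop value, however, is $5/4$, which is unstable. With the correct set, $\mathcal S$ is $\lambda$-contractive exactly when $K\in[-1,-1/2]$.

## VI. Conclusion

For a constrained matrix zonotope prior, a constrained zonotope of disturbances, and a data-parametrized gain, the closed-loop representation of [6] follows from one substitution once its two signs are corrected. Its admissible coefficients describe the pairs of a model and a disturbance sequence that reproduce the data. Multiplication by $G_K$ turns each pair into its closed-loop matrix, which proves both inclusions at once.
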